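# Convergence of the Whole Sequence in Regularization Methods for Degenerate Non-Linear Optimization Models with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regularization methods for non-linear programs with complementarity, vanishing and kink constraints. The main theorem of Migot, Dussault and Haddou assumes that a sequence of strong epsilon-stationary points converges and describes its limit. We prove the convergence itself, for $C^1$ subanalytic data and for relaxations that enlarge every constraint by a margin comparable to the parameter. Under a descent inequality and a summability condition on the parameters, a sequence with an accumulation point has finite length and converges to it, with a rate. No constraint qualification or second-order condition is needed, and the solution need not be isolated. The limit is M-stationary under AM-regularity or an error bound condition. A warm-started penalization method satisfies the descent inequality automatically if its iterates are bounded and have a feasible accumulation point. For the class of warm-started sequences, the summability condition is sharp.

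**2010 MSC:** 90C30, 90C33, 65K05, 32B20.
**Keywords:** Non-Linear Programming; MPCC; MPVC; Relaxation Methods; Łojasiewicz Inequality.

## 1 Introduction

This paper deals with programs that combine ordinary inequalities with complementarity, vanishing and kink constraints:

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad & g(x)\le 0,\quad 0\le G_1(x)\perp H_1(x)\ge 0,\\
& H_2(x)\ge 0,\quad G_2(x)\circ H_2(x)\le 0,\\
& H_3(x)\ge 0,\quad G_3(x)\circ H_3(x)=0.
\end{aligned}\tag{1}
$$

Gather the constraint functions in a map $F:\mathbb R^n\to\mathbb R^m$. The feasible set is then $\mathcal X=F^{-1}(\Gamma)$, where $\Gamma$ is a product of copies of $C_0=(-\infty,0]$ and of the planar sets

$$
C_1=\{a\ge0,\ b\ge0,\ ab=0\},\quad C_2=\{b\ge0,\ ab\le0\},\quad C_3=\{b\ge0,\ ab=0\}.
$$

Classical constraint qualifications typically fail for (1). Regularization methods therefore replace $\Gamma$ by a thicker set and let the thickness tend to zero [13, 22]. Their guarantees can deteriorate when the subproblems are solved inexactly [14].

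Migot, Dussault and Haddou [19] treat a family of such methods at once by means of strong epsilon-stationary points. Their main result, Theorem 6.4, assumes that these points converge to some $x^*$, that the tolerance is negligible compared with the relaxation parameter, and that a constant rank condition holds at $x^*$. It concludes that $x^*$ is M-stationary.

Other work has weakened the constraint qualification to cone continuity, also called AM-regularity [3, 12, 18, 21], or has changed the subproblems [17]. These results describe accumulation points and do not show that there is only one. The same is true of the recent branch method [11] for quadratic objectives. Convergence of the iterates is known near solutions that satisfy second-order conditions [20, 22].

The Kurdyka–Łojasiewicz inequality yields convergence of descent methods for a fixed function [1, 6]. It also applies to Lagrangian methods under a regularity assumption that keeps the penalty parameter bounded [8]. The closest recent work we know is that of Xu, Li and Pong [23], who analyse quadratic penalty and related methods through approximate subdifferentials of weakly convex functions. In our situation the subproblem changes at every iteration, the multipliers may be unbounded, and $\Gamma$ is not convex. We know of no theorem that gives convergence of the whole sequence for a regularization of (1) without a constraint qualification.

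Our purpose is to prove such a theorem for $C^1$ subanalytic data (Theorem 5.4). The convergence assumption of [19] becomes a conclusion, under a descent inequality and a summability condition. For a warm-started penalization method with relaxation parameters $t_k$ and tolerances $\epsilon_k$, the condition reads

$$
\sum_k t_k^{\beta}/\epsilon_k<\infty ,
$$

where $\beta\in(0,1]$ depends only on the constraints (Theorem 5.5). The tolerance must thus decrease *more slowly* than the relaxation parameter, which reverses the coupling used in [19]. Example 1 shows that the condition is sharp.

The relaxations we treat include the L-shaped one of [13] and curved variants of it, with the ordinary inequalities relaxed as well. They do not include every member of the family in [19]. In particular, the unshifted butterfly relaxation is not covered.

## 2 Preliminaries

We write $\nabla F$ for the transposed Jacobian, and $\hat N$ and $N$ for the regular and the limiting normal cones. The letter $C$ denotes constants that may change from line to line.

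Since $\Gamma$ is a finite union of polyhedra, the graph of $N_\Gamma$ is closed and semialgebraic, and $N_\Gamma(w')\subset N_\Gamma(w)$ for $w'$ near $w$. If $w_i\ne0$, then near $w$ the set $\Gamma$ is invariant under translations of the $i$-th coordinate. Hence

$$
\lambda_iw_i=0\quad\text{for all }i\text{ and all }\lambda\in N_\Gamma(w).\tag{2}
$$

A *triple* is an element $(x,w,\lambda)$ with $w\in\Gamma$ and $\lambda\in N_\Gamma(w)$. Its two residuals are

$$
e:=F(x)-w,\qquad r:=\nabla f(x)+\nabla F(x)\lambda .
$$

**Assumption 2.1.** *The maps $f$ and $F$ are $C^1$ and have subanalytic graphs.*

This assumption holds throughout. It covers real analytic data and $C^1$ semialgebraic data. The restrictions of $f$, $F$ and their derivatives to a closed ball are globally subanalytic, and we call globally subanalytic sets and maps *definable*. We use the following facts [9, 10].

- Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
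- A definable family of non-empty sets has a definable selection.
- A definable set is a finite union of disjoint definable $C^1$ cells, and taking the closure does not increase its dimension. The cells can be chosen so that a given definable map is continuous on each of them.
- A definable curve is analytic outside a finite set. If it is bounded on $(0,\bar v)$, then near $0$ it is a convergent power series in $v^{1/N}$ for some integer $N\ge1$, and this series can be differentiated term by term.

Consider a definable curve of triples $v\mapsto(x,w,\lambda)$ with $x$ and $w$ bounded. For small $v>0$, each $w_i$ either vanishes identically or has no zero. So (2) gives $\langle\lambda,\dot w\rangle=0$, that is,

$$
\langle\nabla F(x)\lambda,\dot x\rangle=\langle\lambda,\dot e\rangle .\tag{3}
$$

Moreover, $\|\dot x\|\le Cv^{-\theta}$ for some rational $\theta\in(0,1)$.

## 3 Optimality Conditions and Constraint Qualifications

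**Definition 3.1.** *A point $x^*\in\mathcal X$ is M-stationary if $-\nabla f(x^*)\in\nabla F(x^*)N_\Gamma(F(x^*))$.*

The next two conditions serve to identify the limit. Neither is required for convergence.

**Definition 3.2.** *Let $x^*\in\mathcal X$.*

- *The point $x^*$ is AM-regular [3, 18, 21] if every limit of $\nabla F(x^k)\lambda^k$, along triples with $x^k\to x^*$ and $e^k\to0$, belongs to $\nabla F(x^*)N_\Gamma(F(x^*))$.*
- *Condition (EB) holds at $x^*$ if, for every $\lambda\in N_\Gamma(F(x^*))$, the system $\lambda_iF_i(x)\le0$ $(i=1,\dots,m)$ has a local error bound at $x^*$. This means that, near $x^*$, the distance to its solution set is at most a constant times its violation.*

Only the signs of $\lambda$ matter in (EB), so finitely many systems are involved. By Hoffman's bound, (EB) holds when $F$ is affine.

**Remark 1.** The cone $N_\Gamma(F(x^*))$ is a finite union of multiplier cones of standard systems of equalities and inequalities. If each of these systems satisfies the constant rank of the subspace component condition, then $x^*$ is AM-regular by [4].

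The condition G-CRSC of [19, Definition 5.1] should be read in this way, one cone at a time. As printed, it selects gradients using the whole non-convex cone, and this is too weak. Indeed, minimize $-x_1-x_2$ subject to

$$
0\le x_1\perp x_2\ge0,\quad x_3\le0,\quad (x_1+x_2)^2-x_3\le0,\quad -x_1\le0,\quad -x_2\le0 .
$$

All four inequality gradients are selected at the origin, so every family in that definition has constant rank three. Yet the origin is the only feasible point, and it is not M-stationary.

## 4 Łojasiewicz Inequalities to Show Convergence of the Regularization Methods

In this section we bound first the multipliers and then the objective value by the residuals. The proofs follow the curve selection method of Kurdyka [15]. A Łojasiewicz inequality for the constraints was used to control products of multipliers and residuals in [5].

Fix a closed ball $U\subset\mathbb R^n$ and put $c:=1/(8\sqrt m)$.

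**Definition 4.1.** *A triple is aligned if $\lambda=0$, or if $e\neq0$ and $\langle\lambda,e\rangle\ge c\|\lambda\|\|e\|$. A rational number $\nu\in[0,1)$ is admissible on $U$ if there are $K,\omega>0$ such that*

$$
\|\lambda\|\,\|e\|^{\nu}\le K\|\nabla F(x)\lambda\|\tag{4}
$$

*for all aligned triples with $x\in U$ and $\|e\|\le\omega$.*

**Lemma 4.2.** *Every closed ball has an admissible exponent.*

*Proof.* For $v>0$, consider the compact set of aligned triples with $x\in U$, $\|\lambda\|=1$ and $\|e\|=v$. If it is empty for all small $v$, there is nothing to prove. Otherwise it is non-empty for all small $v$. Select a definable curve of triples that minimize $\|\nabla F(x)\lambda\|$ over these sets, and let $\mu(v)$ be the minimum.

Since $\|e(v)\|=v$, both $e(v)/v$ and $\dot e(v)$ tend to the same unit vector $e_0$. Also $\lambda(v)\to\lambda_0$ with $\langle\lambda_0,e_0\rangle\ge c$. By (3), for small $v$,

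$$
c/2\le\langle\lambda,\dot e\rangle\le\mu(v)\|\dot x\|\le C\mu(v)v^{-\theta}.
$$

By homogeneity in $\lambda$, this is (4) with $\nu=\theta$. □

The next lemma adapts the known link between error bounds and bounded multiplier estimates [2].

**Lemma 4.3.** *If (EB) holds at $x^*$, then $\nu=0$ is admissible on a sufficiently small ball centred at $x^*$. If (EB) holds at every point of $\mathcal X\cap U$, then $\nu=0$ is admissible on $U$.*

*Proof.* If either statement fails, there are aligned triples with $\|\lambda^k\|=1$, $e^k\to0$ and $\nabla F(x^k)\lambda^k\to0$, such that $x^k$ tends to a feasible point $x^*$ satisfying (EB). We may assume that $\lambda^k\in N_\Gamma(F(x^*))$ and that the signs of $\lambda^k$ do not depend on $k$.

By (2), $F_i(x^k)=e_i^k$ on the support of $\lambda^k$. Hence (EB) provides $\hat x^k$ with $\|\hat x^k-x^k\|\le C\|e^k\|$ and $\langle\lambda^k,F(\hat x^k)\rangle\le0$. Then

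$$
c\|e^k\|\le\langle\lambda^k,F(x^k)-F(\hat x^k)\rangle\le\big(\|\nabla F(x^k)\lambda^k\|+o(1)\big)\,C\|e^k\|,
$$

which is impossible for large $k$. □

We now state the key estimate. It matters that the exponent of $\|r\|$ is larger than one, and that the exponent of $\|e\|$ does not depend on $f$.

**Lemma 4.4.** *Let $\nu\in[0,1)$ be rational, $K>0$ and $f^*\in\mathbb R$. There are $\gamma,\bar v,C>0$ such that*

$$
f(x)-f^*\le C\big(\|r\|^{1+\gamma}+\|e\|^{1-\nu}\big)\tag{5}
$$

*for all triples with $x\in U$, $\|e\|\le1$, $\|\lambda\|\|e\|^\nu\le K$ and $f(x)-f^*<\bar v$. If $f$ is quadratic, $F$ is affine and $\nu=0$, one can take $\gamma=1$.*

*Proof.* Put $M:=4K/(1-\nu)$. For $v>0$, let $Z_v$ be the set of triples with

$$
x\in U,\quad \|e\|\le1,\quad \|\lambda\|\|e\|^\nu\le K,\quad f(x)-f^*=v,\quad M\|e\|^{1-\nu}\le v .
$$

A triple as in the statement that lies in no $Z_v$ satisfies (5) with $C=M$. We may therefore assume that $Z_v\neq\emptyset$ for all small $v$. Let $\mu(v)$ be the infimum of $\|r\|$ over $Z_v$, and select a definable curve in these sets with $\|r\|\le\mu(v)+v$. Differentiating $f(x(v))=f^*+v$ and using (3) gives

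$$
\langle r,\dot x\rangle=1+\langle\lambda,\dot e\rangle .
$$

If $e$ vanishes identically, the last term is zero. Otherwise $e(v)=v^b(e_0+o(1))$ with $e_0\ne0$ and $b(1-\nu)\ge1$, and

$$
|\langle\lambda,\dot e\rangle|\le K\|e\|^{-\nu}\|\dot e\|=K(b+o(1))\,\frac{\|e\|^{1-\nu}}{v}.
$$

The right-hand side tends to zero if $b(1-\nu)>1$. If $b(1-\nu)=1$, its limit is at most $Kb/M=1/4$.

In all cases $\|r\|\|\dot x\|\ge1/2$ for small $v$, so $\mu(v)+v\ge v^\theta/C$. Since $\theta<1$, we get $\mu(v)\ge v^\theta/(2C)$ for small $v$. This proves (5) with $\gamma=1/\theta-1$.

Now let $f$ be quadratic, $F$ affine and $\nu=0$. Fix the sign vectors of $w$ and $\lambda$, and let $W$ and $\Lambda$ be the closed orthant faces that they generate. These faces are orthogonal by (2). Consider the linear system

$$
e=0,\quad r=0,\quad w\in W,\quad \lambda\in\Lambda .
$$

If it has no solution, then $\|e\|+\|r\|$ is bounded away from zero for this sign pattern, because affine images of polyhedra are closed. In that case (5) is immediate.

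Otherwise Hoffman's bound gives a solution $(\bar x,\bar w,\bar\lambda)$ within $C(\|e\|+\|r\|)$ of the triple, and

$$
2\big(f(x)-f(\bar x)\big)=\langle\nabla f(x)+\nabla f(\bar x),x-\bar x\rangle=\langle r,x-\bar x\rangle-\langle\lambda+\bar\lambda,e\rangle .
$$

Applied to two solutions, this identity shows that $f$ takes a single value $\bar f$ on the solution set. In general it gives $|f(x)-\bar f|\le C(\|r\|^2+\|e\|)$. There are finitely many values $\bar f$. Choosing $\bar v$ so that $f^*+2\bar v\le\bar f$ whenever $\bar f>f^*$ yields (5) with $\gamma=1$. □

The last result of this section describes limits when no constraint qualification holds. It is a version of Thom's condition [16] and of the projection formula of [7]. Let $\mathcal N$ be the set of limits of $(x,\nabla F(x)\lambda)$ along aligned triples with $x\in U$ and $e\to0$.

**Proposition 4.5.** *There is a finite partition $\mathcal S$ of $\mathcal X\cap U$ into $C^1$ manifolds, depending only on $F$ and $U$, such that $\xi\perp T_{\bar x}S$ whenever $(\bar x,\xi)\in\mathcal N$ and $\bar x\in S\in\mathcal S$.*

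*Proof.* The set $\mathcal N$ is definable and is a cone in $\xi$. Let $S\subset\mathcal X\cap U$ be a definable $C^1$ cell of positive dimension, and let $S'$ be the set of its points at which the conclusion fails. It suffices to prove that $\dim S'<\dim S$. Indeed, we can then remove the closure of $S'$ from $S$, divide the removed part into cells, and continue by induction on the dimension.

Suppose that $\dim S'=\dim S$. On a relatively open part of $S$, there is then a continuous definable selection $\xi$ that is not orthogonal to $S$. Restricting it to a suitable definable curve and rescaling, we obtain an analytic curve $(\bar x(v),\xi(v))\in\mathcal N$, defined near some $v_0$, with $\langle\xi,\dot{\bar x}\rangle=-1$.

By the implicit function theorem, the equation $\langle\xi(v),x-\bar x(v)\rangle=0$ defines an analytic function $v=\tilde f(x)$ near $\bar x(v_0)$. It satisfies $\tilde f(\bar x(v))=v$ and $\nabla\tilde f(\bar x(v))=-\xi(v)$.

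Apply Lemma 4.4 to $\tilde f$ on a small ball around $\bar x(v_0)$, with $f^*=v_0$ and an exponent $\nu$ admissible on $U$. Take $v$ slightly larger than $v_0$. Along the triples defining $(\bar x(v),\xi(v))$, both residuals for $\tilde f$ tend to zero. By (4), $\|\lambda\|\|e\|^\nu$ is eventually bounded by a constant independent of $v$. Then (5) gives $v-v_0\le0$, a contradiction. □

## 5 Regularization Methods and Their Convergence

### 5.1 Regularization Methods for (1)

For $t\in(0,1/2]$, let $\psi=\psi_t:\mathbb R\to[t/2,t]$ be a $C^1$ function with $|\psi'|\le t$. It need not be subanalytic. Define $C_0^t:=(-\infty,t]$ and

$$
\begin{aligned}
C_2^t&:=\{(a,b)\mid b\ge-t,\ \text{and}\ a\le\psi(b)\text{ or }b\le\psi(a)\},\\
C_1^t&:=\{(a,b)\in C_2^t\mid a\ge-t\},\\
C_3^t&:=\{(a,b)\in C_2^t\mid(-a,b)\in C_2^t\}.
\end{aligned}
$$

Let $\Gamma_t\supset\Gamma$ be the corresponding product. The choice $\psi\equiv t$ gives the L-shaped relaxation. For $\rho>0$ we consider

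$$
\min_{x,s}\ f(x)+\frac1{2\rho}\|F(x)-s\|^2\quad\text{s.t.}\quad s\in\Gamma_t.\tag{$R_{t,\rho}$}
$$

For $\rho=0$, the penalty is replaced by the constraint $F(x)=s$. These two cases correspond to Corollary 2 and Theorem 6.4 of [19], respectively.

**Definition 5.1.** *A point $x$ is a strong $\epsilon$-stationary point of $(R_{t,\rho})$ if there are $s\in\Gamma_t$ and $\eta\in\hat N_{\Gamma_t}(s)$ such that*

$$
\|\nabla f(x)+\nabla F(x)\eta\|\le\epsilon,\qquad \|F(x)-s-\rho\eta\|\le t/4 .
$$

This is a slack variable form of [19, Definition 6.3]. Feasibility and complementarity hold exactly in $s$, and only the error in the slack equation is tied to $t$.

**Lemma 5.2.** *For $s\in\Gamma_t$ and $\eta\in\hat N_{\Gamma_t}(s)$, there are $w\in\Gamma$ and $\lambda\in N_\Gamma(w)$ with*

$$
\|s-w\|_\infty\le t,\qquad\|\eta-\lambda\|\le t\|\lambda\|,\qquad\lambda_i(s_i-w_i)\ge\tfrac t2|\lambda_i|\ \text{ for all }i.
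$$

*Proof.* It is enough to consider one factor. For $C_0^t$, take $w=\min(s,0)$ and $\lambda=\eta$.

For the other factors, write $s=(a,b)$ and $O:=\{a>\psi(b),\ b>\psi(a)\}$. Each set is obtained from the region given by its lower bounds by removing $O$ and, for $C_3^t$, the mirror image of $O$. The closure of $O$ lies in $[t/2,\infty)^2$, so it meets neither the lower bounds nor its own mirror image. There are three cases.

- Suppose $\eta=0$. Take $\lambda=0$ and any $w$ in the unrelaxed set with $\|s-w\|_\infty\le t$. Such a point exists because $b\le t$ or $a\le t$, with $|a|$ in place of $a$ for $C_3^t$. This case includes the corner of $O$, where the two boundary curves cross transversally and the regular normal cone is $\{0\}$.
- Suppose a lower bound is active. Then $\eta\le0$, and $\eta$ is supported on the active bounds. Take $\lambda=\eta$, with $w=(a^+,b^+)$ for $C_1^t$ and $w=(a,0)$ otherwise.
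- Suppose $s$ lies on a smooth part of the boundary of $O$. If $b=\psi(a)$, then $\eta=\mu(-\psi'(a),1)$ with $\mu\ge0$, and we take $w=(a,0)$ and $\lambda=(0,\mu)$. If $a=\psi(b)$, then $\eta=\mu(1,-\psi'(b))$, and we take $w=(0,b)$ and $\lambda=(\mu,0)$. The mirror image is treated by reflection.

In each case the three inequalities follow from $t/2\le\psi\le t$ and $|\psi'|\le t$. □

For an admissible exponent $\nu$, we set

$$
\beta:=\frac{1-\nu}{1+\nu},\qquad\delta(t,\rho):=t^{1-\nu}+\rho^{\beta}.
$$

**Lemma 5.3.** *Let $\nu$ be admissible on $U$. There are $\omega_1,C>0$ with the following property. If $x\in U$ is a strong $\epsilon$-stationary point of $(R_{t,\rho})$ with $\epsilon\le1$, $t\le\omega_1$ and $\rho\|\eta\|\le\omega_1$, then $x$ belongs to an aligned triple such that $\|e\|\le1$ and*

$$
\|\lambda\|\|e\|^\nu\le C,\qquad\|e\|\le C\big(t+\rho^{1/(1+\nu)}\big),\qquad\|r\|\le\epsilon+C\delta(t,\rho).\tag{6}
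$$

*Proof.* Take $w$ and $\lambda$ from Lemma 5.2, and put $h:=t+\rho\|\lambda\|$. We have $e=(s-w)+\rho\eta+\Delta$ with $\|\Delta\|\le t/4$. Since $t\le1/2$,

$$
\langle\lambda,e\rangle\ge\tfrac t4\|\lambda\|+\tfrac\rho2\|\lambda\|^2\ge\tfrac14h\|\lambda\|,\qquad\|e\|\le2\sqrt m\,h .
$$

So the triple is aligned. Moreover $h\le3\omega_1$, so $\|e\|$ is as small as we wish. If $\lambda=0$, then $\eta=0$ and (6) is clear.

Otherwise $\|e\|\ge h/4\ge t/4$. Since $\nabla F(x)\eta$ is bounded, (4) gives

$$
\|\lambda\|\|e\|^\nu\le C+Ct\|\lambda\|\le C+4C\|e\|^{1-\nu}\,\|\lambda\|\|e\|^\nu .
$$

For small $\omega_1$ the last term can be absorbed on the left. This proves the first estimate.

Next, either $h\le2t$, or $h/2\le\rho\|\lambda\|\le C\rho h^{-\nu}$. This proves the second estimate, which in turn gives $\|e\|^{1-\nu}\le C\delta(t,\rho)$. Finally,

$$
\|r\|\le\epsilon+Ct\|\lambda\|\le\epsilon+C\|e\|^{1-\nu},
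$$

which gives the third. □

### 5.2 Convergence Properties of the Regularization Methods

We can now prove our main result.

**Theorem 5.4.** *Let Assumption 2.1 hold, and let $\nu$ be admissible on the closed ball $U$. Let $t_k\to0$ and $\rho_k\to0$ with $\rho_k\ge0$, and let $\epsilon_k>0$ be non-increasing with limit zero. Let $x^k$ be strong $\epsilon_k$-stationary points of $(R_{t_k,\rho_k})$ with $\rho_k\eta^k\to0$, which is automatic when $\rho_k=0$. Let $x^*$ be an accumulation point of $\{x^k\}$ in the interior of $U$.*

*(a) The point $x^*$ is feasible, and $\nabla f(x^*)$ is orthogonal to the manifold of $\mathcal S$ through $x^*$. If $x^*$ is AM-regular or satisfies (EB), then it is M-stationary.*

*(b) Put $\delta_k:=\delta(t_k,\rho_k)$. Suppose that, for some $a>0$ and $\zeta_k\ge0$,*

$$
f(x^{k+1})+a\,\epsilon_k\|x^{k+1}-x^k\|\le f(x^k)+\zeta_k,\qquad\sum_k\frac{\delta_k+\zeta_k}{\epsilon_k}<\infty .\tag{7}
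$$

*Then the whole sequence converges to $x^*$. There are $\gamma,C>0$ such that, for all large $p$,*

$$
\|x^p-x^*\|\le\sum_{k\ge p}\|x^{k+1}-x^k\|\le C\Big(\epsilon_p^{\gamma}+\sum_{k\ge p}\frac{\delta_k+\zeta_k}{\epsilon_k}\Big).\tag{8}
$$

*If $f$ is quadratic and $F$ is affine, one can take $\nu=0$ and $\gamma=1$.*

*Proof.* Lemma 5.3 applies to every large $k$ with $x^k\in U$.

(a) Along a subsequence tending to $x^*$, (6) gives $e^k\to0$ and $\nabla F(x^k)\lambda^k\to-\nabla f(x^*)$. Thus $x^*$ is feasible and $(x^*,-\nabla f(x^*))\in\mathcal N$, so Proposition 4.5 applies. Under AM-regularity, $x^*$ is M-stationary by definition.

Under (EB), Lemma 4.3 lets us apply Lemma 5.3 with $\nu=0$ on a smaller ball. The multipliers are then bounded, and we conclude by the closedness of the graph of $N_\Gamma$.

(b) Put

$$
u_k:=f(x^k)-f(x^*)+\sum_{j\ge k}\zeta_j,\qquad T_k:=\sum_{j\ge k}(\delta_j+\zeta_j).
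$$

By (7), these sums are finite and

$$
a\,\epsilon_k\|x^{k+1}-x^k\|\le u_k-u_{k+1}.\tag{9}
$$

So $\{u_k\}$ is non-increasing. It tends to zero along a subsequence, hence $u_k\ge0$ and $f(x^k)\to f(x^*)$. Also $\delta_k\le\epsilon_k$ for large $k$. Combining (6) with Lemma 4.4 for $f^*=f(x^*)$, we obtain

$$
u_k\le C\big(\epsilon_k^{1+\gamma}+T_k\big)\quad\text{for all large }k\text{ with }x^k\in U.\tag{10}
$$

Let $p$ be large, and suppose that $x^p,\dots,x^q\in U$. Divide (9) by $\epsilon_k$ and sum by parts. Since $u_{q+1}\ge0$,

$$
a\sum_{k=p}^q\|x^{k+1}-x^k\|\le\frac{u_p}{\epsilon_p}+\sum_{k=p+1}^qu_k\Big(\frac1{\epsilon_k}-\frac1{\epsilon_{k-1}}\Big).
$$

The differences in parentheses are non-negative, so we may insert (10). Its two terms are controlled by

$$
\sum_{k>p}\epsilon_k^{1+\gamma}\Big(\frac1{\epsilon_k}-\frac1{\epsilon_{k-1}}\Big)\le\int_{1/\epsilon_p}^\infty y^{-1-\gamma}\,dy=\frac{\epsilon_p^\gamma}{\gamma}
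$$

and, after exchanging the order of summation, by

$$
\frac{T_p}{\epsilon_p}+\sum_{k>p}T_k\Big(\frac1{\epsilon_k}-\frac1{\epsilon_{k-1}}\Big)=\sum_{j\ge p}\frac{\delta_j+\zeta_j}{\epsilon_j}.
$$

Therefore $\sum_{k=p}^q\|x^{k+1}-x^k\|\le B_p$, where $B_p$ is the right-hand side of (8), with a constant independent of $p$ and $q$.

Since $B_p\to0$ and $x^*$ is an accumulation point, we can choose a large $p$ such that $\|x^p-x^*\|+B_p$ is smaller than the distance from $x^*$ to the boundary of $U$. The estimate then gives $x^{q+1}\in U$. By induction on $q$, all later iterates lie in $U$.

Hence the sequence has finite length and converges to $x^*$, and (8) holds for all large $p$. The last assertion follows from Lemmas 4.3 and 4.4. □

**Remark 2.** The exponent $\nu$ need not be known. If $t_k$, $\rho_k$ and $\zeta_k$ decay geometrically, the series in (7) converges for $\epsilon_k=2^{-\sqrt k}$, whatever the value of $\nu$.

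### 5.3 An Algorithm that Satisfies the Descent Inequality

It remains to produce a sequence satisfying (7). We take $\rho_k=t_k$ and set

$$
\Psi_k(x):=f(x)+\frac1{2t_k}\operatorname{dist}^2\big(F(x),\Gamma_{t_k}\big).
$$

The projection onto $\Gamma_{t_k}$ splits into problems in one or two variables, and it is explicit when $\psi_t\equiv t$.

> **Algorithm 1: Warm-started relaxation method.** Choose $x^0$. For $k=1,2,\dots$, set $x:=x^{k-1}$ and repeat the following steps.
>
> 1. Compute a point $s\in\Gamma_{t_k}$ nearest to $F(x)$. Set $\eta:=(F(x)-s)/t_k$ and $d:=-\nabla f(x)-\nabla F(x)\eta$.
> 2. If $\|d\|\le\epsilon_k$, set $(x^k,s^k,\eta^k):=(x,s,\eta)$ and go to the next $k$.
> 3. Otherwise, replace $x$ by $x+\alpha d$, where $\alpha$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ such that $\Psi_k(x+\alpha d)\le\Psi_k(x)-\frac\alpha2\|d\|^2$.

The vector $-d$ is the gradient at $x$ of $y\mapsto f(y)+\|F(y)-s\|^2/(2t_k)$. This function majorizes $\Psi_k$ and agrees with it at $x$, so Step 3 is well defined. Since $\|d\|>\epsilon_k$ in Step 3, each step lowers $\Psi_k$ by at least $\epsilon_k/2$ times its length.

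If $f$ is bounded below, the inner iterates therefore stay in a compact set. On that set, uniform continuity of the gradients bounds $\alpha$ away from zero, so the inner loop is finite.

With $a=1/2$, the output satisfies

$$
\begin{gathered}
s^k\text{ is a point of }\Gamma_{t_k}\text{ nearest to }F(x^k),\qquad \eta^k=(F(x^k)-s^k)/t_k,\\
\|\nabla f(x^k)+\nabla F(x^k)\eta^k\|\le\epsilon_k,\qquad
\Psi_{k}(x^{k})+a\,\epsilon_{k}\|x^{k}-x^{k-1}\|\le\Psi_{k}(x^{k-1}).
\end{gathered}\tag{11}
$$

We call *warm-started* any sequence that satisfies (11) for some $a>0$, whichever solver produced it.

**Theorem 5.5.** *Let Assumption 2.1 hold. Let $\{x^k\}$ be a warm-started sequence in a closed ball $U$, with a feasible accumulation point $x^*$ in the interior of $U$, and let $\nu$ be admissible on $U$. Suppose that $\epsilon_k\le1$, that $\epsilon_k\to0$ and that, for some $\sigma\in(0,1)$,*

$$
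t_{k+1}\ge\sigma t_k,\qquad\sigma\epsilon_k\le\epsilon_{k+1}\le\epsilon_k,\qquad\sum_k t_k^\beta/\epsilon_k<\infty .
$$

*Then all the conclusions of Theorem 5.4 hold, with $\delta_k+\zeta_k=O(t_k^\beta)$. In particular, $x^k\to x^*$.*

*Proof.* The summability condition gives $t_k\to0$. Proximal normals are regular normals, so $x^k$ is a strong $\epsilon_k$-stationary point of $(R_{t_k,t_k})$.

Call $k$ *good* if $t_k\le\omega_1$ and $\|F(x^k)-s^k\|\le\omega_1$. For such $k$, Lemma 5.3 gives $\|e^k\|\le Ct_k^{1/(1+\nu)}$. Since $w^k\in\Gamma\subset\Gamma_{t_{k+1}}$,

$$
\Psi_{k+1}(x^k)\le f(x^k)+\frac{\|e^k\|^2}{2\sigma t_k}\le f(x^k)+Ct_k^\beta .
$$

Together with (11), this yields

$$
f(x^{k+1})+\frac{\|F(x^{k+1})-s^{k+1}\|^2}{2t_{k+1}}+a\sigma\epsilon_k\|x^{k+1}-x^k\|\le f(x^k)+Ct_k^\beta .\tag{12}
$$

As $f$ is bounded on $U$, it follows that $\|F(x^{k+1})-s^{k+1}\|\le C\sqrt{t_{k+1}}$. Thus every sufficiently large good index is followed by a good index.

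There are arbitrarily large good indices, because $x^*$ is feasible and $\|F(x^k)-s^k\|\le\operatorname{dist}(F(x^k),\Gamma)$. So all large indices are good, and $t_k\eta^k\to0$. Now (12) gives (7) with $\zeta_k=Ct_k^\beta$. Finally $\delta_k\le2t_k^\beta$, since $\beta\le1-\nu$. Theorem 5.4 applies. □

For a quadratic objective and affine constraints, the choice $t_k=4^{-k}$, $\epsilon_k=2^{-k}$ gives $\|x^k-x^*\|=O(2^{-k})$ for such sequences, and the limit is M-stationary. The next statement makes no assumption on the generated iterates.

**Corollary 1.** *Let Assumption 2.1 hold, let $f$ be coercive, and let $x^0$ be feasible. Take $t_k=2^{-k}t_0$ and $\epsilon_k=2^{-\sqrt k}$. If $t_0>0$ is small enough, Algorithm 1 generates a sequence of finite length that converges to a feasible point. This point is M-stationary if it is AM-regular or satisfies (EB).*

*Proof.* Choose $U$ containing $\{f\le f(x^0)+1\}$ in its interior. We have $\Psi_1(x^1)\le\Psi_1(x^0)=f(x^0)$.

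If $\Psi_k(x^k)\le f(x^0)+1$, then $x^k\in U$ and $\|F(x^k)-s^k\|\le C\sqrt{t_k}$. For small $t_0$, the index $k$ is then good, and (12) gives $\Psi_{k+1}(x^{k+1})\le\Psi_k(x^k)+Ct_k^\beta$. The constants do not depend on $t_0$.

Choose $t_0$ so small that $C\sum_kt_k^\beta\le1$. By induction, the sequence stays in the level set and all its accumulation points are feasible. Theorem 5.5 applies. □

We finish by showing that neither the summability condition nor its exponent can be improved.

**Example 1.** Let $p\ge1$ be odd, take $\psi_t\equiv t$ and $t_k=2^{-k}$, and consider

$$
\min_{x\in\mathbb R^3}\ x_1+x_2\quad\text{s.t.}\quad0\le x_1^p\perp x_2\ge0 .
$$

For an aligned triple with $\lambda\ne0$, some index $i$ satisfies $|\lambda_i|\ge\frac c2\|\lambda\|$ and $|e_i|\ge\frac c2\|e\|$. If $i=1$, then $x_1^p=e_1$ by (2). Since $\nabla F(x)\lambda=(px_1^{p-1}\lambda_1,\lambda_2,0)$, the exponent $\nu=1-1/p$ is admissible. This gives $\beta=1/(2p-1)$.

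Put $\varphi_{p,t}(y):=-y+\max(y^p-t,0)^2/(2t)$. Then

$$
\Psi_k(x)\ge\varphi_{p,t_k}(-x_1)+\varphi_{1,t_k}(-x_2),
$$

with equality at the minimizers of the right-hand side. The global minimizers of $\Psi_k$ are therefore the points $(-y_k,-2t_k,z)$, where $y_k$ minimizes $\varphi_{p,t_k}$ and $z$ is arbitrary.

As $t\to0$, the convex functions

$$
t^{-\beta}\varphi_{p,t}(t^\beta u)=-u+\tfrac12\max\big(u^p-t^{1-p\beta},0\big)^2
$$

converge locally uniformly to a coercive convex function with a unique minimizer $u_*>0$. Hence $y_k\sim u_*t_k^\beta$. At the scale $t_{k+1}$, the point $y_k$ corresponds asymptotically to $2^\beta u_*\neq u_*$. So there is $c_0>0$ such that, for large $k$, any global minimizers $x^k=(-y_k,-2t_k,z_k)$ satisfy

$$
\Psi_{k+1}(x^k)-\Psi_{k+1}(x^{k+1})\ge c_0t_k^\beta .
$$

The first two coordinates move by $O(t_k^\beta)$. Let $\epsilon_k$ be non-increasing with limit zero. Then (11) holds for large $k$ whenever

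$$
|z_{k+1}-z_k|\le \frac{c_0t_k^\beta}{2a\epsilon_k}.
$$

If $\sum_kt_k^\beta/\epsilon_k=\infty$, we can let $z_k$ travel between $0$ and $1$ forever. Starting at a large index, we obtain a bounded warm-started sequence of exact solutions of the subproblems. All its accumulation points are feasible, and it does not converge.

For $p=1$ the data are affine, and this failure occurs in particular under the coupling $\epsilon_k=o(t_k)$.

## Conclusion

For $C^1$ subanalytic data and the relaxations of Section 5.1, we have replaced the convergence assumption in the main theorem of [19] by a descent inequality and a summability condition. The convergence proof uses no constraint qualification. Degeneracy of the constraints enters the parameter rule only through the exponent $\nu$.

Two questions remain open. Example 1 proves sharpness for the class of warm-started sequences, but it does not show that Algorithm 1 itself can oscillate when the tolerance is too small. We also do not know whether the results extend to relaxations whose margin vanishes at the origin.
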